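# Short Panels with Unknown Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing methods for panels with unknown clusters learn the dependence from a long time series. We show that two periods can be enough for inference, even though the clusters cannot then be recovered. The key assumption is that one held-out variable is drawn independently across units from an unknown cluster-specific distribution. With Gaussian or symmetric errors, our test controls size in finite samples for any number of clusters, any cluster sizes and any dependence of the errors within clusters. No separation condition is needed. When the held-out variable is informative, the confidence sets shrink at the known-cluster rate. With large clusters and a few more periods, the test matches the power of the known-cluster test, whether clusters are few or many. The number of distinguishable cluster types that it requires is essentially necessary. The main tool is a sharp matrix version of the self-normalization inequality behind the few-cluster $t$-test.

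## 1 Introduction

A researcher has data from the panel regression

$$Y_{it}=X_{it}'\beta+U_{it},\qquad i\le N,\quad t\le T,$$

and wishes to test $H_0:r'\beta=\lambda$. The units belong to $q$ independent clusters, but neither $q$ nor the partition is observed.

Cai (2021) estimates the partition by thresholding long-run covariances and then applies a standard cluster-robust test. This requires $T\to\infty$, mixing over time, and a lower bound on the nonzero covariances. When recovery fails, so can the test: Cai reports null rejection rates of up to 45% at the 10% level. Moreover, a long mixing panel already permits inference without clusters (Driscoll and Kraay 1998). Clusters are needed most in short panels, where they cannot be recovered.

This paper shows that recovery is unnecessary. We cross-tabulate the regression scores by two noisy signals of cluster membership, such as the values of a regressor at two dates. Up to sampling noise, each cluster adds a rank-one matrix to this table. We prove that for any centered Gaussian sum $A$ of rank-one matrices with independent coefficients,

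$$P\big(|\operatorname{tr}A|>1.96\,\|A\|\big)\le 0.05,$$

where $\|\cdot\|$ is the Frobenius norm. For diagonal matrices this is the known validity of the cluster-robust score test under unequal variances. The general case means that the researcher does not need to know the basis in which the clusters separate, and that no such basis need exist. A false null adds a matrix of high rank to the table, which gives the test its power.

We obtain four results on inference.

1. The test controls size in finite samples, for every partition and however weak the signals are (Theorem 2).
2. Its confidence set has expected radius at most an observable multiple of the known-cluster standard error, when within-cluster covariances are nonnegative (Theorem 3).
3. Under symmetric errors, any valid test needs about $\log_2(1/\alpha)$ distinguishable cluster types to have high power. Ours needs asymptotically twice that number as $\alpha\to0$ (Theorem 4).
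4. With large clusters and persistent signals, data-driven versions attain the power of the known-cluster test, both for fixed $q$ and as $q\to\infty$ (Theorem 5).

The price is an assumption on one of the two signals, so our model and Cai's are not nested.

Section 2 states the assumptions, Section 3 gives the method and results, and Section 4 discusses earlier work. Section 5 concludes. All proofs are in the appendix.

## 2 Model and Assumptions

Set aside one date and call the others estimation dates. Let $b_i$ be the least squares estimate of $r'\beta$ from unit $i$'s estimation dates, after removing a unit fixed effect if desired. For weights $D_i>0$, define the scores

$$W_i=D_i(b_i-\lambda),\qquad W_i^0=D_i(b_i-r'\beta).$$

With one regressor and $D_i=\sum_tX_{it}^2$, this is the pooled OLS score $W_i=\sum_tX_{it}(Y_{it}-X_{it}\lambda)$, and one estimation date suffices.

Each unit also has two observed *signals*, $Z_i$ and $\tilde Z_i$. The researcher chooses feature maps $f,h$ into the Euclidean unit ball of $\mathbb R^m$ and sets $f_i=f(Z_i)$ and $h_i=h(\tilde Z_i)$. The simplest choice is the vector of indicators of $m$ bins.

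Let $g(i)$ be the cluster of unit $i$. Let $\mathcal S$ be a $\sigma$-field with respect to which the partition, the $D_i$ and the $Z_i$ are measurable. It may contain unobserved variables. Let $\mathcal G$ be generated by $\mathcal S$ and all the $\tilde Z_i$.

**Assumption 1 (Independent Clusters).** Given $\mathcal S$, the vectors $(W_i^0)_{i:g(i)=g}$, $g\le q$, are independent, and one of the following holds.

- **(G)** Each is centered Gaussian, with an arbitrary covariance matrix.
- **(S)** Each has the same distribution as its negative.

These are finite-sample forms of the conditions in Ibragimov and Müller (2010) and Canay, Romano and Shaikh (2017). They do not limit the strength of dependence within a cluster, across units or over time. Corollary 1 dispenses with both when clusters are many.

**Assumption 2 (Held-Out Signal).**

- **(a)** Given $\mathcal S$ and all the $W_i^0$, the signals $\tilde Z_1,\dots,\tilde Z_N$ are independent, with $\mathcal S$-measurable laws $Q_1,\dots,Q_N$.
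- **(b)** Within each cluster, the vectors $v_i=\int h\,dQ_i$ span a space of dimension at most $d$, where $d$ is known.

In the leading case, members of a cluster share the same $Q_i$, and $d=1$. Taking $d>1$ allows $d$ different laws in each cluster. The laws are unknown, and those of different clusters may be arbitrarily close or equal.

**Example 1 (Regressors as signals).** Let $T=2$ and $X_{it}=\theta_{g(i)t}+\eta_{it}$, where the $\eta_{i2}$ are i.i.d. and independent of everything else. Take $W_i=X_{i1}(Y_{i1}-X_{i1}\lambda)$, $Z_i=X_{i1}$ and $\tilde Z_i=X_{i2}$. Let $\mathcal S$ be generated by the $\theta_{gt}$ and the $X_{i1}$. Assumption 2 holds with $d=1$. Assumption 1 holds if, given $\mathcal S$, the cluster error vectors are independent and symmetric. An auxiliary outcome with the same structure can replace the regressor as the signal.

**Example 2 (Outcomes as signals).** Let $T=2$ and $Y_{it}=\beta+V_{g(i)t}+\varepsilon_{it}$. The vectors $(V_{g1},V_{g2})$ are independent and symmetric, with arbitrary serial dependence. The $\varepsilon_{it}$ are i.i.d., symmetric and independent of $V$. Take $W_i=Y_{i1}-\lambda$, $Z_i=|Y_{i1}-\lambda|$ and $\tilde Z_i=|Y_{i2}-\lambda|$. Under $H_0$, Assumptions 1(S) and 2 hold with $d=1$ and with $\mathcal S$ generated by the $Z_i$ and the $|V_{g2}|$.

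## 3 The Proposed Method

### 3.1 The Score Table

Define the $m\times m$ matrices

$$M=\sum_iW_if_ih_i',\qquad B=\sum_iD_if_ih_i'.$$

With bin indicators, $M$ holds the sum of the scores in each cell of the two-way table of signals.

If both signals were the true cluster label, $M$ would be diagonal and $\operatorname{tr}M/\|M\|$ would be the cluster-robust score statistic. In general, $M$ is a noisy version of

$$\bar M=\sum_{g}\ \sum_{i:g(i)=g}W_if_iv_i',$$

to which each cluster contributes a matrix of rank at most $d$. If $H_0$ is false, $M$ also contains the term $(r'\beta-\lambda)B$.

### 3.2 Inference

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. Let $W=(W_i)_{i\le N}$ and $D=(D_i)_{i\le N}$.

> **Algorithm 1 (Trace Test).**
>
> 1. Fix $c\ge\sqrt3$ and $\gamma\in(0,1)$. Put $c_d=c\sqrt d$ and $\kappa=1+\sqrt{2\ln(1/\gamma)}$.
> 2. Choose an integer $k$ and weight matrices $L\in\mathbb R^{k\times m}$ and $R\in\mathbb R^{m\times k}$ in any $\mathcal G$-measurable way.
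> 3. Reject $H_0$ if
> $$|\operatorname{tr}(LMR)|>c_d\|LMR\|+\kappa|W|\big(\|RL\|+c_d\|L\|_{\rm op}\|R\|_{\rm op}\big).\tag{1}$$

We call the last term in (1) the *allowance*. It accounts for the difference between $M$ and $\bar M$.

The *default weights* use the rank-$k$ truncated singular value decomposition $U_k\Sigma_kV_k'$ of $B$, with $k$th singular value $\sigma_k>0$. They are $L=\Sigma_k^{-1/2}U_k'$ and $R=V_k\Sigma_k^{-1/2}$, so that $LBR=I_k$.

### 3.3 Theoretical Results

Define

$$\alpha_G(c)=2\big(1-\Phi(c)\big),\qquad \alpha_S(c)=\sqrt{e\ln2}\;c\,2^{-c^2/2}.$$

**Theorem 1 (Matrix Self-Normalization).** Let $A_1,\dots,A_n$ be real square matrices of the same size, each of rank at most $d$. Let $A=\sum_j\zeta_jA_j$ and $c\ge\sqrt3$.

- **(a)** If the $\zeta_j$ are independent standard normal, then $P(|\operatorname{tr}A|>c\sqrt d\,\|A\|)\le\alpha_G(c)$.
- **(b)** If the $\zeta_j$ are independent uniform signs, the same probability is at most $\alpha_S(c)$.

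Part (a) is sharp for $d=1$, as is seen by taking $A_j=e_je_j'$ and letting $n\to\infty$. The denominator is the norm of the *sum*, which is observable. It can be much smaller than the unobservable $(\sum_j\zeta_j^2\|A_j\|^2)^{1/2}$, so the scalar inequalities do not apply.

**Theorem 2 (Finite-Sample Size).** Under Assumptions 1 and 2 and $H_0$, the trace test rejects with probability at most $\alpha_G(c)+\gamma$ in case (G), and at most $\alpha_S(c)+\gamma$ in case (S).

For a 5% test one may take $\gamma=0.005$, with $c=2.01$ in case (G) and $c=3.70$ in case (S). The bound holds for every $N$ and every partition, including $q=1$ and $q=N$. It also covers any rule that chooses $k$, $L$ and $R$ from the signals.

With many clusters, neither symmetry nor the allowance is needed.

**Corollary 1 (Mean-Zero Scores).** Suppose that Assumption 2 and $H_0$ hold. Suppose that, given $\mathcal S$, the cluster score vectors are independent with mean zero and finite third moments. Let $k,L,R$ be $\mathcal S$-measurable. Put $x_g=\operatorname{vec}\big(\sum_{i:g(i)=g}W_iLf_ih_i'R\big)$ and $\Omega=\sum_gE[x_gx_g'\mid\mathcal S]$. Then, for an absolute constant $C$,

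$$P\big(|\operatorname{tr}(LMR)|>c_d\|LMR\|\ \big|\ \mathcal S\big)\le\alpha_G(c)+C\sqrt k\sum_gE\big[(x_g'\Omega^+x_g)^{3/2}\mid\mathcal S\big].$$

We turn to power. Let $\mathcal C$ be the set of values of $\lambda$ that are not rejected, and define

$$\mathcal V=\sum_{i,j:\,g(i)=g(j)}\big|\operatorname{Cov}(W_i^0,W_j^0\mid\mathcal S)\big|,\qquad C_k=\frac{\sqrt k+c_d}{\sqrt k\,(\sqrt k-c_d)}.$$

**Theorem 3 (Known-Cluster Rate).** Suppose that Assumptions 1 and 2 hold with finite conditional variances, and that the signals do not depend on $\lambda$. Use the default weights with $k>c_d^2$. On the event $\sigma_k\ge2C_k\kappa|D|$,

$$E\Big[\sup_{\lambda\in\mathcal C}|\lambda-r'\beta|\ \Big|\ \mathcal G\Big]\le\frac{2C_k(1+\kappa)\sqrt{\mathcal V}}{\sigma_k}.$$

If within-cluster covariances are nonnegative, $\sqrt{\mathcal V}/\sum_iD_i$ is the true standard error of the pooled estimator $\sum_iD_ib_i/\sum_iD_i$. The bound is an observable multiple of it. When $\sigma_k$ and $\sum_iD_i$ are of order $N$, the multiple is bounded. The same procedure then attains the rate $N^{-1/2}$ for small clusters and $q^{-1/2}$ for large, equal, strongly dependent ones.

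For instance, in Example 1 let $(X_{i1},X_{i2})$ have a fixed bivariate normal law with any correlation in $(0,1)$. Suppose that the regressors are independent across clusters and that the largest cluster's share tends to zero. With indicators of $k$ intervals as features, $B/N$ converges to a nonsingular matrix, because $\det[e^{x_ay_b}]>0$ for increasing sequences $(x_a)$ and $(y_b)$. Two periods therefore suffice for the known-cluster rate.

Theorem 3 needs more than $c^2d$ distinct signal laws. No valid test can avoid a requirement of this order.

**Theorem 4 (Necessity).** Let $\varphi$ be a test based on $(b_i,D_i,Z_i,\tilde Z_i)_{i\le N}$. Suppose it has level $\alpha$ under every null law that satisfies Assumptions 1(S) and 2(a) with at most $d$ signal laws per cluster. Let $P$ be any law, null or alternative, that satisfies Assumption 2(a) with at most $k$ distinct laws among $Q_1,\dots,Q_N$. Then

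$$E_P\varphi\le2^{\lceil k/d\rceil}\alpha.$$

Consistency thus requires $\lceil k/d\rceil\ge\log_2(1/\alpha)$. With $\gamma=\alpha_S(c)=\alpha/2$, our requirement is $k/d>c^2=(2+o(1))\log_2(1/\alpha)$ as $\alpha\to0$, with $k$ now counting linearly independent types. Taking $d=N$ shows that, without a restriction such as Assumption 2(b), power never exceeds $2\alpha$.

### 3.4 Choice of Tuning Parameters

The features and weights affect power only. We now give choices under which ignorance of the clusters costs no power in the limit. The benchmark is the known-cluster test that rejects when

$$\Big|\sum_g(\bar b_g-\lambda)\Big|>c\Big(\sum_g(\bar b_g-\lambda)^2\Big)^{1/2},\tag{2}$$

where $\bar b_g$ is the mean of the $b_i$ in cluster $g$. This is the Ibragimov–Müller statistic in self-normalized form.

**Assumption 3 (Persistent Signals).** We have $D_i=1$. Cluster $g$ has a state $\theta_g$ and an effect $\xi_g$. Given all states and effects, the $b_i$ and all signals are mutually independent. Each signal of unit $i$ has law $P_{\theta_{g(i)}}$, and $b_i$ has mean $r'\beta+\xi_{g(i)}$ and uniformly bounded variance.

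Take $d=1$ and $f=h=\phi$, and put $u(\theta)=\int\phi\,dP_\theta$.

For few clusters, we use the default weights, with $k$ equal to the number of singular values of $B$ above $N^{3/4}$.

For many clusters, we use two further signals, which are included in $\mathcal S$. Write $\phi_{i1},\dots,\phi_{i4}$ for the features of unit $i$'s four signals. Take $L=R=\hat H^{1/2}$, where $\hat H$ minimizes

$$\frac1N\sum_i(\phi_{i1}'H\phi_{i2}-1)(\phi_{i3}'H\phi_{i4}-1)+\frac{\operatorname{tr}(HBHB)}{N^2}+\frac{\|H\|^2}m\tag{3}$$

over positive semidefinite $H$ with $\|H\|^2\le m$. The first term equalizes the weights of the clusters. The second makes the contributions of different clusters nearly orthogonal.

**Theorem 5 (Known-Cluster Power).** Suppose that Assumption 3 holds, and fix $c$ and $\gamma$.

**(a) Few clusters.** Fix $q$, $\lambda$ and the law of the states and effects. Let $N\to\infty$ with cluster shares tending to $\pi_g>0$. Suppose that $u(\theta_1),\dots,u(\theta_q)$ are linearly independent almost surely and that $(\xi_1,\dots,\xi_q)$ has a density. Then the trace test and test (2) reach the same decision with probability tending to one.

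**(b) Many clusters.** Let the clusters have common size $n$, with $n,q\to\infty$ at arbitrary rates. Suppose that:

- the $(\theta_g,\xi_g)$ are i.i.d., and $\theta_g$ has an atomless law $\Pi$;
- $E[\xi\mid\theta]=0$, $E[\xi^2\mid\theta]$ is bounded, and $E\xi^2=\sigma^2>0$;
- $\phi$ consists of the first $m$ terms of a fixed sequence of functions whose conditional means given $\theta$ span a dense subspace of $L^4(\Pi)$.

If $\lambda=r'\beta-\Delta/\sqrt q$, then

$$\liminf_{m\to\infty}\ \liminf_{n,q\to\infty}P(\text{reject})\ \ge\ P\big(|\mathrm N(\Delta/\sigma,1)|>c\big).$$

The right side is the limiting power of test (2).

Neither conclusion depends on $\gamma$, so its cost in level can be made arbitrarily small. The density condition holds if the signal is $\theta$ plus independent noise with a nonvanishing characteristic function. One may then use suitably scaled sines and cosines of rational frequencies as features.

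## 4 Relation to Existing Literature

### 4.1 Learning the Dependence Structure

The closest papers are Cai (2021) and Bai, Choi and Liao (2024). Both threshold long-run covariances and need a long, mixing panel. DellaVigna, Imbens, Kim and Ritzwoller (2026) threshold correlations across many auxiliary outcomes, under proportionality and sparsity, and choose the threshold to reduce a bias that need not vanish. Using auxiliary outcomes to learn dependence is their idea. Hounyo (2026) selects among candidate covariance models, with adaptive results for fixed $N$ and $T\to\infty$. Cao, Hansen, Kozbur and Villacorta (2025) and Leung (2023) form clusters from an observed distance or network.

Their guarantees for inference are asymptotic, and none of them requires our Assumption 2. We know of no earlier test that has finite-sample level uniformly over unknown partitions and attains known-cluster rates or power with fixed $T$. Theorem 4 complements the impossibility result for a single cluster in Kojevnikov and Song (2023).

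### 4.2 Self-Normalized Sums

When the $A_j$ are multiples of $e_je_j'$, Theorem 1(a) reduces to a result of Bakirov and Székely (2006), on which Ibragimov and Müller (2010) build. Part (b) then concerns the symmetric setting of Efron (1969), where sharper scalar bounds are known. The extension to arbitrary low-rank summands appears to be new.

The expansion in Lemma 1 is a standard device for determinantal sampling; see Mutný, Dereziński and Krause (2020). The last step in the proof of part (b) is the method of mixtures (de la Peña, Klass and Lai 2004). The allowance follows the principle of Berger and Boos (1994).

### 4.3 Mixture Models

That conditionally independent measurements yield sums of rank-one matrices is the basis of nonparametric mixture identification (Hu 2008; Allman, Matias and Rhodes 2009; Bonhomme, Jochmans and Robin 2016). The algebra in Theorem 5(a) comes from that literature. Those papers identify or estimate the components, which requires rank conditions. Theorem 2 remains valid when the rank conditions fail, and when the clusters far outnumber the features.

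## 5 Conclusion

Cluster-robust inference requires neither the clusters nor a panel long enough to find them. One held-out signal gives size control, and informative signals give the known-cluster rate and, with large clusters, the known-cluster power.

The main restriction is Assumption 2, which excludes persistent idiosyncratic noise in the held-out signal. The allowance and the constant in Theorem 1(b) are conservative. We have not studied performance in moderate samples by simulation.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let $G$ be the Gram matrix with entries $G_{jl}=\operatorname{tr}(A_j'A_l)$, and let $t_j=\operatorname{tr}A_j/\sqrt d$. The event to be bounded is

$$\mathcal E=\{(t'\zeta)^2>c^2\zeta'G\zeta\}.$$

If $Gx=0$, then $\sum_jx_jA_j=0$ and so $t'x=0$. Hence $t$ lies in the range of $G$. Write $\tau(G)=\operatorname{tr}[G(I+G)^{-1}]$. The proof uses three lemmas.

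**Lemma 1.** For every $z>0$, $\ z\,t'(I+zG)^{-1}t\le\tau(zG)$.

**Lemma 2.** For real $\nu>c^2\ge3$, let $p(\nu)=P\big(\mathrm{Beta}(\tfrac12,\tfrac{\nu-1}2)>c^2/\nu\big)$. Then $p(\nu)\le\alpha_G(c)$.

**Lemma 3.** Let $s$ be uniform on $\{-1,1\}^n$. For every positive semidefinite $G$ and every $a\in\mathbb R^n$,

$$E\,2^{a's-s'Gs/2}\le2^{[a'(I+G)^{-1}a-\tau(G)]/2}.$$

#### A.1.1 Main Proof

**Part (a).** The matrix $\Lambda=tt'-c^2G$ has at most one positive eigenvalue. If it has none, $\mathcal E$ is empty. Otherwise, rescale all the $A_j$ by a common factor so that this eigenvalue equals 1. Call the other eigenvalues $-\omega_2,\dots,-\omega_n\le0$. By rotation invariance,

$$P(\mathcal E)=P\Big(\zeta_1^2>\sum_{j\ge2}\omega_j\zeta_j^2\Big).$$

Let $x_l$ be the positive eigenvalues of $c^2G$, and let $\tilde t_l$ be the coordinates of $t$ along corresponding orthonormal eigenvectors. Computing $\det(I-z\Lambda)$ in two ways gives

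$$(1-z)\prod_j(1+z\omega_j)=\prod_l(1+zx_l)\Big(1-z\sum_l\frac{\tilde t_l^2}{1+zx_l}\Big).$$

Setting $z=1$ shows that the numbers $w_l=\tilde t_l^2/(1+x_l)$ sum to one. The last factor therefore equals $(1-z)\sum_lw_l/(1+zx_l)$. Hence, for $z>0$,

$$\prod_j(1+z\omega_j)=\prod_l(1+zx_l)\cdot\sum_l\frac{w_l}{1+zx_l}.\tag{4}$$

Lemma 1, applied at $c^2z$, gives

$$c^2\sum_l\frac{w_l(1+x_l)}{1+zx_l}\le\sum_l\frac{x_l}{1+zx_l}.$$

Put $\nu_l=c^2(1+x_l)/x_l>c^2$. Integrating from 0 to $z$ and exponentiating yields

$$\prod_l(1+zx_l)\ge\prod_l(1+zx_l)^{w_l\nu_l}.$$

By the weighted arithmetic–geometric mean inequality, the sum in (4) is at least $\prod_l(1+zx_l)^{-w_l}$. Combining these bounds and using that inequality again,

$$\prod_j(1+z\omega_j)^{-1/2}\le\prod_l(1+zx_l)^{-w_l(\nu_l-1)/2}\le\sum_lw_l(1+zx_l)^{-(\nu_l-1)/2}.\tag{5}$$

Craig's (1991) formula states that $P(\zeta_1^2>y)=\frac2\pi\int_0^{\pi/2}e^{-y/(2\sin^2\vartheta)}\,d\vartheta$ for $y\ge0$. The left side of (5) is $Ee^{-zY/2}$ for $Y=\sum_j\omega_j\zeta_j^2$. The factor multiplying $w_l$ on the right is the same transform for $Y=x_l\chi^2_{\nu_l-1}$. Setting $z=1/\sin^2\vartheta$ in (5) and integrating therefore gives

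$$P(\mathcal E)\le\sum_lw_l\,P\big(\zeta_1^2>x_l\chi^2_{\nu_l-1}\big)=\sum_lw_l\,p(\nu_l),$$

where the chi-square variables are independent of $\zeta_1$. The equality uses $x_l/(1+x_l)=c^2/\nu_l$. Lemma 2 completes the proof.

**Part (b).** Letting $z\to\infty$ in Lemma 1 gives $t'G^+t\le\operatorname{rank}G$. By Cauchy–Schwarz, $\mathcal E$ is then empty if $\operatorname{rank}G\le c^2$.

Otherwise, since $\tau(zG)$ increases continuously from 0 to $\operatorname{rank}G$, we can rescale the $A_j$ so that $\tau:=\tau(G)=c^2-1/\ln2>0$. Lemmas 1 and 3 give, for every real $\eta$,

$$E\,2^{\eta\,t'\zeta-\zeta'G\zeta/2}\le2^{(\eta^2-1)\tau/2}.$$

Integrate over $\eta\sim\mathrm N\big(0,1/(c^2\ln2)\big)$ to obtain

$$E\,2^{[(t'\zeta)^2/c^2-\zeta'G\zeta]/2}\le2^{-\tau/2}(1-\tau/c^2)^{-1/2}=\alpha_S(c).$$

The integrand on the left exceeds 1 on $\mathcal E$. ∎

#### A.1.2 Proof of Lemma 1

By rescaling, we may take $z=1$. Expansion in principal minors gives

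$$\det(I+G+tt')=\sum_{S\subseteq\{1,\dots,n\}}\det(G_S+t_St_S').$$

The left side equals $\det(I+G)\,[1+t'(I+G)^{-1}t]$.

If $G_S$ is singular, its null vectors are orthogonal to $t_S$, so the term for $S$ vanishes. Otherwise the term equals $\det G_S\,(1+t_S'G_S^{-1}t_S)$. The numbers $p_S=\det G_S/\det(I+G)$ sum to one, so

$$t'(I+G)^{-1}t=\sum_{S:\,p_S>0}p_S\;t_S'G_S^{-1}t_S.$$

For nonempty $S$, the quantity $t_S'G_S^{-1}t_S$ is the maximum of $(\operatorname{tr}F)^2/(d\|F\|^2)$ over nonzero $F$ in the span of $\{A_j:j\in S\}$. Every such $F$ has rank at most $d|S|$, and $(\operatorname{tr}F)^2\le\operatorname{rank}(F)\|F\|^2$. The maximum is therefore at most $|S|$. Finally,

$$\sum_Sp_S|S|=\frac{d}{dz}\ln\det(I+zG)\Big|_{z=1}=\tau(G).\qquad∎$$

#### A.1.3 Proof of Lemma 2

Since $p(\nu)\to\alpha_G(c)$ as $\nu\to\infty$, it suffices to show that $p(\nu+2)\ge p(\nu)$.

Put $b=(\nu-1)/2>1$, $x=c^2/\nu$ and $K=b\,\mathrm B(\frac12,b)$, where $\mathrm B$ is the beta function. Integration by parts gives

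$$P\big(\mathrm{Beta}(\tfrac12,b+1)>x\big)=p(\nu)-x^{1/2}(1-x)^b/K.$$

The density of $\mathrm{Beta}(\frac12,b+1)$ is $\frac\nu{2K}\,y^{-1/2}(1-y)^b$. Add its integral over $[c^2/(\nu+2),\,x]$ and substitute $y=x(1-w)$:

$$p(\nu+2)-p(\nu)=\frac{x^{1/2}(1-x)^b}K\left[\frac\nu2\int_0^{2/(\nu+2)}(1-w)^{-1/2}\Big(1+\frac{wx}{1-x}\Big)^bdw-1\right].$$

We have $x/(1-x)\ge3/(\nu-3)$. By Bernoulli's inequality, the integrand is at least

$$\Big(1+\frac w2\Big)\Big(1+\Big(\frac32+\frac3{\nu-3}\Big)w\Big)\ge1+\Big(2+\frac3{\nu-3}\Big)w+\frac34w^2.$$

The first term in the square brackets is therefore at least

$$\frac\nu{\nu+2}\left[1+\frac1{\nu+2}\Big(2+\frac3{\nu-3}+\frac1{\nu+2}\Big)\right].$$

This is at least 1, because

$$\frac3{\nu-3}+\frac1{\nu+2}-\frac4\nu=\frac{7\nu+24}{\nu(\nu-3)(\nu+2)}>0.\qquad∎$$

#### A.1.4 Proof of Lemma 3

Let $F(s)=a's-s'Gs/2$. Let $E_*$ denote expectation under the law on $\{-1,1\}^n$ proportional to $2^F$. Put $x=E_*s$ and $\mu_j=E_*[s_j\mid s_1,\dots,s_{j-1}]$.

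Let $H_2$ be binary entropy in bits. It satisfies $H_2(p)\le2\sqrt{p(1-p)}$ (Lin 1991). The chain rule for entropy gives

$$\log_2E\,2^F=E_*F-\sum_jE_*\Big[1-H_2\Big(\frac{1+\mu_j}2\Big)\Big]\le E_*F-\sum_jE_*\Big[1-\sqrt{1-\mu_j^2}\Big].\tag{6}$$

Let $K=I+G$ and $\ell_j=(K^{-1})_{jj}$, so that $\tau(G)=n-\sum_j\ell_j$. By Cauchy–Schwarz, $y'Ky\ge y_j^2/\ell_j$ for every vector $y$.

Write $s-x=\sum_j\delta_j$, where $\delta_j=E_*[s\mid s_1,\dots,s_j]-E_*[s\mid s_1,\dots,s_{j-1}]$. These martingale differences are orthogonal, and the $j$th coordinate of $\delta_j$ is $s_j-\mu_j$. Hence

$$n+E_*s'Gs=E_*s'Ks=x'Kx+\sum_jE_*\delta_j'K\delta_j\ge x'Kx+\sum_j\frac{E_*(1-\mu_j^2)}{\ell_j}.$$

Since $2a'x-x'Kx\le a'K^{-1}a$, it follows that

$$2E_*F+\tau(G)\le a'K^{-1}a+\sum_jE_*\Big[2-\ell_j-\frac{1-\mu_j^2}{\ell_j}\Big]\le a'K^{-1}a+2\sum_jE_*\Big[1-\sqrt{1-\mu_j^2}\Big].$$

Substituting into (6) proves the lemma. ∎

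### A.2 Proof of Theorem 2

Under $H_0$ we have $W=W^0$.

First condition on $\mathcal S$ and $W$. By Assumption 2(a), $M-\bar M=\sum_iW_if_i(h_i-v_i)'$ is a sum of independent centered matrices. Its expected squared norm is at most $|W|^2$, and changing $h_i$ changes its norm by at most $2|W_i|$. McDiarmid's (1989) bounded differences inequality gives

$$P\big(\|M-\bar M\|>(1+y)|W|\big)\le e^{-y^2/2}.$$

Thus $\|M-\bar M\|\le\kappa|W|$ with probability at least $1-\gamma$.

For every matrix $F$, we have $|\operatorname{tr}(LFR)|\le\|RL\|\|F\|$ and $\|LFR\|\le\|L\|_{\rm op}\|R\|_{\rm op}\|F\|$. On the event just obtained, (1) therefore implies

$$|\operatorname{tr}(L\bar MR)|>c_d\|L\bar MR\|.\tag{7}$$

Now condition on $\mathcal G$ instead. This fixes $L$, $R$, the $f_i$, the $v_i$ and the partition. By Assumption 2(a), $W$ has the same law given $\mathcal G$ as given $\mathcal S$. By Assumption 2(b), any linear combination of the matrices $Lf_iv_i'R$ within one cluster has rank at most $d$.

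In case (G), write each cluster's score vector as a linear function of its own independent standard normals. Then $L\bar MR$ has the form in Theorem 1(a), so (7) has probability at most $\alpha_G(c)$.

In case (S), multiplying the cluster score vectors by independent uniform signs preserves their joint law. Conditioning on the vectors and applying Theorem 1(b) to the signs gives the bound $\alpha_S(c)$. ∎

### A.3 Proof of Corollary 1

Condition on $\mathcal S$. The matrix $LMR$ is the sum of the cluster terms $\sum_{i:g(i)=g}W_iLf_iv_i'R$ and the unit terms $W_iLf_i(h_i-v_i)'R$. All these terms are centered, mutually uncorrelated and of rank at most $d$.

The set $\{\operatorname{vec}F(\operatorname{vec}F)':\|F\|=1,\ \operatorname{rank}F\le d\}$ is compact, and its elements have trace one. The convex cone that it generates is therefore closed, and so contains $\Omega$. Hence $\mathrm N(0,\Omega)$ is the law of $\operatorname{vec}A$ for some $A$ as in Theorem 1(a).

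Bentkus (2005) shows the following. If independent centered vectors $y_g\in\mathbb R^p$ have a sum with identity covariance, the probability that the sum lies in a given convex set differs from the standard Gaussian probability by at most $Cp^{1/4}\sum_gE|y_g|^3$.

Apply this to the standardized $x_g$ on the range of $\Omega$, where $p\le k^2$. The rejection region is the disjoint union of the two convex sets $\{F:\pm\operatorname{tr}F>c_d\|F\|\}$, and the result follows. ∎

### A.4 Proof of Theorem 3

Put $\delta=r'\beta-\lambda$ and $M^0=\sum_iW_i^0f_ih_i'$. Then $LMR=\delta I_k+LM^0R$. The default weights satisfy $\|RL\|\le\sqrt k/\sigma_k$ and $\|L\|_{\rm op}\|R\|_{\rm op}=1/\sigma_k$. Therefore

$$|\operatorname{tr}(LMR)|\ge k|\delta|-\frac{\sqrt k\,\|M^0\|}{\sigma_k},\qquad \|LMR\|\le\sqrt k\,|\delta|+\frac{\|M^0\|}{\sigma_k}.$$

Also $|W|\le|W^0|+|\delta||D|$. So (1) holds whenever

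$$|\delta|>\frac{C_k}{\sigma_k}\big(\|M^0\|+\kappa|W^0|+\kappa|\delta||D|\big).$$

If $\sigma_k\ge2C_k\kappa|D|$, every $\lambda\in\mathcal C$ therefore satisfies

$$|\delta|\le2C_k\big(\|M^0\|+\kappa|W^0|\big)/\sigma_k.$$

Given $\mathcal G$, the $W_i^0$ are centered and independent across clusters. Thus $E[|W^0|^2\mid\mathcal G]\le\mathcal V$ and

$$E[\|M^0\|^2\mid\mathcal G]=\sum_{i,j}\operatorname{Cov}(W_i^0,W_j^0\mid\mathcal S)\,(f_i'f_j)(h_i'h_j)\le\mathcal V.$$

Jensen's inequality completes the proof. ∎

### A.5 Proof of Theorem 4

Draw the data from $P$ and group the units by the value of $Q_i$. Merge these groups, $d$ at a time, into at most $K=\lceil k/d\rceil$ new clusters. Draw independent uniform signs $s_1,\dots,s_K$, and replace $b_i$ by $\lambda+s_g(b_i-\lambda)$ for each unit in new cluster $g$. Enlarge $\mathcal S$ to include the original $b_i$.

The resulting law satisfies $H_0$ and Assumptions 1(S) and 2(a), with at most $d$ signal laws per cluster. With probability $2^{-K}$, independently of the original data, all signs are positive and the data are unchanged. Hence $2^{-K}E_P\varphi\le\alpha$. ∎

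### A.6 Proof of Theorem 5

**Part (a).** Condition on the states and effects. Let $y_g=r'\beta+\xi_g-\lambda$, and let $F$ be the matrix with columns $\sqrt{\pi_g}\,u(\theta_g)$. By conditional independence, in probability,

$$B/N\to FF',\qquad M/N\to F\operatorname{diag}(y)F',\qquad \bar b_g-\lambda\to y_g.$$

Moreover, $B$ is within $O_p(\sqrt N)$ of its conditional mean, which has rank $q$. So $k=q$ with probability tending to one, and $N\,RL$, $N\,L'L$ and $N\,RR'$ all converge to $(FF')^+$. Since $F'(FF')^+F=I_q$,

$$\operatorname{tr}(LMR)=\operatorname{tr}(MRL)\to\sum_gy_g,\qquad \|LMR\|^2=\operatorname{tr}(M'L'LMRR')\to\sum_gy_g^2.$$

The allowance is $O_p(N^{-1/2})$. Since $y$ has a density, the tie $|\sum_gy_g|=c|y|$ has probability zero, and the result follows.

**Part (b).** Let a star denote an independent copy, and write $u=u(\theta)$.

*Step 1: the weights.* For fixed $m$, the criterion (3) converges in probability, uniformly on its compact domain, to $J(H)+\|H\|^2/m$, where

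$$J(H)=E(u'Hu-1)^2+E(u'Hu^*)^2.$$

This limit is strictly convex, so $\hat H$ converges in probability to its unique minimizer $H_m$.

We claim that $J(H_m)\to0$ as $m\to\infty$. Fix $K$ and split the state space into $K$ sets of probability $1/K$. Let $\iota(\theta)$ be their indicator vector, so that $|\iota|^2=1$ and $E(\iota'\iota^*)^2=1/K$. By the density condition, $\iota$ is a limit in $L^4(\Pi)$ of vectors $Fu$ that use finitely many features. Hence some fixed $H=F'F$ has $J(H)\le2/K$. Padded with zeros, it is feasible for all large $m$, and its penalty tends to zero. So $\limsup_mJ(H_m)\le2/K$ for every $K$, which proves the claim.

*Step 2: the limit for fixed $m$.* Conditional independence gives

$$\frac{\sqrt q}NM=\frac1{\sqrt q}\sum_g\Big(\xi_g+\frac\Delta{\sqrt q}\Big)u(\theta_g)u(\theta_g)'+O_p(n^{-1/2}).$$

Put $\psi=H_m^{1/2}u$. By the central limit theorem, $(\sqrt q/N)\,LMR$ converges in law to

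$$\Xi_m=\Gamma_m+\Delta\,E\psi\psi',$$

where $\Gamma_m$ is centered Gaussian with the covariance of $\xi\psi\psi'$. On this scale the allowance is $O_p(n^{-1/2})$. The set $\{F:|\operatorname{tr}F|>c\|F\|\}$ is open, so

$$\liminf_{n,q\to\infty}P(\text{reject})\ge P\big(|\operatorname{tr}\Xi_m|>c\|\Xi_m\|\big).$$

*Step 3: the limit in $m$.* By Step 1, $|\psi|^2\to1$ in $L^2$ and $\|E\psi\psi'\|^2=E(\psi'\psi^*)^2\to0$. Since $E[\xi^2\mid\theta]$ is bounded,

$$\operatorname{tr}\Xi_m\sim\mathrm N\big(\Delta E|\psi|^2,\ E\xi^2|\psi|^4\big)\ \Rightarrow\ \mathrm N(\Delta,\sigma^2),\qquad E\|\Gamma_m\|^2=E\xi^2|\psi|^4\to\sigma^2.$$

Because $\Gamma_m$ is Gaussian,

$$\operatorname{Var}\|\Gamma_m\|^2=2E\big[\xi^2\xi^{*2}(\psi'\psi^*)^4\big].$$

The variable $(\psi'\psi^*)^4$ tends to zero in probability. It is bounded by $|\psi|^4|\psi^*|^4$, which converges in $L^1$, so it is uniformly integrable. The variance therefore tends to zero.

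Thus $\|\Xi_m\|\to\sigma$ in probability, and $\operatorname{tr}\Xi_m/\|\Xi_m\|\Rightarrow\mathrm N(\Delta/\sigma,1)$. The self-normalized statistic in (2) has the same limit, by the central limit theorem and the law of large numbers. ∎
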